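# Adaptive Resolving Methods for Surplus Extraction with an Unknown Correlated Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** When bidders' types are correlated, the Crémer–McLean auction collects the entire social surplus, but it requires the exact prior. Fu, Haghpanah, Hartline and Kleinberg showed that samples can replace this knowledge if the prior belongs to a known finite list. We determine the sample complexity when there is no such list. Let $\sigma$ be a lower bound on the least singular value in the Crémer–McLean rank condition, let $\epsilon$ be the surplus forgone per bidder, and let $B\in[40/\sigma,\infty]$ be a cap on payments. For small $\sigma$ and $\epsilon\le\sigma$, dominant-strategy, interim individually rational mechanisms need
$$
\Theta\left(\frac{\log(1/\epsilon)}{\sigma}+\frac{\log^2(1/\epsilon)}{\sigma^2\log(B/\epsilon)}\right)
$$
samples in the worst case, with absolute constants. Learning a single such auction from the samples needs $\Omega(\sigma^{-2}\epsilon^{-2})$. Our main mechanism adapts the resolving method of Jiang, Ye and Zong, and it is individually rational under every prior. With a random sample size of finite mean, one mechanism extracts exactly the full surplus under every prior that satisfies the rank condition.

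## 1. Introduction

Correlation among bidders changes what an auction can earn. Crémer and McLean (1985, 1988) proved that, under a generic rank condition, a seller can add side bets to the Vickrey–Clarke–Groves (VCG) mechanism so that every type of every bidder has zero expected utility. The bets solve a linear system whose coefficients are the probabilities of the prior. For this reason the result is a standard example of the dependence on detailed knowledge criticized by Wilson (1987).

We study a seller who has only samples from the prior. Fu et al. (2014, 2021) proved that full extraction is possible when the prior belongs to a known finite family. Their sample bound grows with the size of the family and is tight. This leaves two questions open. What can be extracted when the family is a continuum, such as the set of all priors satisfying the rank condition? And how many samples are needed if a small amount of surplus may be forgone?

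Our answers start from an idea developed for Markov decision processes by Jiang, Ye and Zong (2025). They repeatedly solve an estimated linear system and charge each solution, through a fresh sample, against a remaining-capacity vector. The *expectation* of the averaged solution is then far more accurate than the estimated matrix. As they note, this does not by itself give a policy guarantee for one realized output. In an auction, the expectation is the quantity that matters, because a risk-neutral bidder who has not seen the samples evaluates a side bet by its mean.

### 1.1. Main Results and Contributions

Our main result, Theorem 5, determines the sample complexity up to absolute constants, jointly in the strength of correlation, the accuracy and the payment cap. The contributions are as follows.

**A resolving mechanism that is valid under every prior.** With $m$ samples and payments of order $1/\sigma$, our mechanism leaves the bidders a surplus that decays exponentially in $m\sigma^2$ (Theorem 2). It is truthful for every realization of the samples. It is also exactly interim individually rational under every prior, including independent ones (Theorem 1). We obtain this last property by settling the terminal residual of the resolving procedure with the bidder.

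**The trade-off between samples and payments.** Very large bets reduce the sample size from $\sigma^{-2}\log(1/\epsilon)$ to $\sigma^{-1}\log(1/\epsilon)$ (Theorem 3). We prove a matching lower bound across the whole range of caps (Theorem 4). It holds in a single-item auction with two bidders and two values each, and it allows arbitrary randomized allocation rules.

**Exact extraction.** No fixed sample size gives exact extraction in dominant strategies in general. A random sample size with finite mean does, simultaneously for all priors satisfying the rank condition (Theorem 6).

**Comparison to Fu et al. (2021) and Albert et al. (2022).** For a finite family $\mathcal F$ of full-rank priors, Fu et al. use $|\mathcal F|-\dim\operatorname{span}\mathcal F+1$ samples. We adopt their model and their insight that samples can enter payments without being used for inference. Our bounds do not involve the size of the family.

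For infinite families, Albert, Conitzer and Stone (2017) show that no uniform guarantee of nearly full extraction is possible when the priors approach independence. Some parameter like $\sigma$ is therefore necessary. Under a separation condition, Albert et al. (2022) learn nearly optimal mechanisms from polynomially many samples, while allowing the constraints to fail with small probability. Our dependence on $1/\epsilon$ is logarithmic, and our constraints hold exactly in the model of Fu et al. To our knowledge, neither a logarithmic upper bound nor a matching lower bound was previously known.

### 1.2. Related Works

We draw on two further areas.

**Auctions from samples.** For independent values, the sample complexity of revenue maximization is polynomial in $1/\epsilon$ (Cole and Roughgarden 2014; Guo, Huang and Zhang 2019). McAfee and Reny (1992) extend approximate surplus extraction to continuous types when the prior is known. Our Proposition 2 uses unbiased estimates of determinants, as Kong (2020) does in peer prediction.

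**Resolving and bias reduction.** The residual update and Lemma 1 are adapted from Jiang, Ye and Zong (2025), who build on Jiang and Ye (2024). Their rule divides the residual by the number of remaining rounds and gives a mean error of $\widetilde O(1/N)$ after $N$ rounds. We use a saturating rule instead and analyze it with the hyperbolic-cosine potential of Pinelis (1994). Our settlement tries every possible own type, in the manner of full conformal prediction (Vovk, Gammerman and Shafer 2005).

Theorem 3 follows the method of estimating a polynomial approximation without bias (Lepski, Nemirovski and Spokoiny 1999; Wu and Yang 2016). Complex-analytic lower bounds in the spirit of Theorem 4 appear in population recovery (Polyanskiy, Suresh and Wu 2017). Theorem 6 uses the random truncation of McLeish (2011) and Rhee and Glynn (2015). That random sample sizes permit unbiased estimation of nonpolynomial functions is classical; see Keane and O'Brien (1994).

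## 2. Preliminaries

There are $n\ge2$ risk-neutral bidders with quasilinear utilities. Bidder $i$ has a type $t_i$ in a finite set $\mathcal T_i$ and a value $v_i(t_i,o)\in[0,1]$ for each outcome $o$ in a finite set. The profile $t$ is drawn from a prior $P$ that the seller does not know.

**Assumption 1 (Private samples).** The seller can draw profiles from $P$, independently of each other and of $t$. The bidders do not see these profiles before they commit to participate.

An $m$-sample mechanism maps the reports, $m$ samples and internal randomness to an outcome and payments. Payments may be negative, and they are integrable for any fixed reports and samples. The mechanism has *cap* $B$ if every payment lies in $[-B,B]$. We write $B=\infty$ when there is no cap.

Averaging over the internal randomness and over samples from $P$ gives an ordinary direct mechanism. We call the original mechanism *admissible* on a family $\mathcal P$ if, for every $P\in\mathcal P$, this average has two properties:

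- Truthful reporting is a dominant strategy.
- Under $P$ and truthful reporting, every type of positive probability has nonnegative conditional expected utility (*interim individual rationality*).

Let $W(P)=\mathbb E\max_o\sum_i v_i(t_i,o)$ be the full surplus, and let $\mathrm{Rev}(P)$ be the expected revenue. The *loss* of the mechanism is $(W(P)-\mathrm{Rev}(P))/n$.

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Logarithms are natural.

### 2.1. Surplus Extraction and Linear Systems

The VCG mechanism selects an efficient outcome, charges payments in $[0,1]$, and leaves bidder $i$ the utility
$$
u_i(t)=\max_o\sum_j v_j(t_j,o)-\max_o\sum_{j\ne i}v_j(t_j,o)\in[0,1].
$$
Suppose that we also charge each bidder a fee that does not depend on her own report. Truthful reporting remains dominant for every realization of the samples. The loss then equals the average of the bidders' expected utilities.

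We build fees from feature vectors $\phi_i(t_{-i})$ with $\|\phi_i(t_{-i})\|\le1$. The default choice is the indicator vector of $t_{-i}$. With many bidders one may prefer a smaller choice, such as the indicator of one rival's type. Writing $e_a$ for the coordinate vector of type $a$, define
$$
Z_i(t)=e_{t_i}\phi_i(t_{-i})^\top,\qquad \zeta_i(t)=u_i(t)\,e_{t_i},\qquad A_i=\mathbb E Z_i(t),\qquad c_i=\mathbb E\zeta_i(t).
$$

When the bidder is fixed, we drop the index $i$ from these objects. We write $k=|\mathcal T_i|$ and $\pi_a=P(t_i=a)$, and we let $U_a$ be the interim utility of type $a$. If the fee is $\phi(t_{-i})^\top X$, where $X$ is integrable and independent of $t$, then
$$
\pi_aU_a=(c-A\,\mathbb EX)_a. \tag{1}
$$
Full extraction therefore asks only that the *mean* of $X$ solve $Ax=c$.

### 2.2. The Class of Priors and the Sample Complexity

For a matrix $M$, let $s(M)=\min_{\|y\|=1}\|M^\top y\|$. This function is 1-Lipschitz. If $s(M)>0$, then $M^\dagger=M^\top(MM^\top)^{-1}$ satisfies $MM^\dagger=I$ and $\|M^\dagger\|=1/s(M)$. Define
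$$
\sigma(P)=\min_i s(A_i),\qquad \mathcal P_\sigma=\{P:\sigma(P)\ge\sigma\}.
$$
With indicator features, $\sigma(P)>0$ says that all types have positive probability and that each bidder's conditional beliefs are linearly independent. This is the Crémer–McLean rank condition. Since row $a$ of $A$ has norm at most $\pi_a$,
$$
\pi_a\ge\sigma\quad\text{and}\quad k\le1/\sigma\qquad\text{for } P\in\mathcal P_\sigma. \tag{2}
$$

An *environment* specifies the bidders, types, outcomes, values and features. Let $m^*(\sigma,\epsilon,B)$ be the least $m$ such that every environment has an $m$-sample mechanism with cap $B$ that is admissible on $\mathcal P_\sigma$ and has loss at most $\epsilon$ throughout $\mathcal P_\sigma$. We study the range
$$
0<\sigma\le1/8,\qquad 0<\epsilon\le\min\{\sigma,10^{-6}\}, \tag{3}
$$
and we write $\ell=\log(1/\epsilon)$. Numerical constants are not optimized.

## 3. Our Formal Mechanism

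The mechanism computes a side bet by resolving, and then settles whatever the bet has left unbalanced. We describe both steps for a fixed bidder $i$. All bidders can share the same samples.

### 3.1. Resolving the Fee Equations

Algorithm 1 keeps one account for each type. The first half of the sample credits the accounts with VCG utilities. Each profile in the second half is then charged a trial fee, chosen in advance to move the accounts toward zero.

**Algorithm 1 (Resolving for side bets).**

1. **Input:** a list of profiles $\omega=(t^1,\dots,t^{2N})$ and a number $b\ge1$.
2. Set $\hat A=\frac1N\sum_{j=1}^NZ(t^j)$, $s=s(\hat A)$ and $r^0=\sum_{j=1}^N\zeta(t^j)$.
3. If $s<8/b$, call the run *inactive* and return $\bar x(\omega)=0$ and $r(\omega)=r^0$. Otherwise call it *active* and set $\lambda=s^2/32$.
4. For $j=1,\dots,N$, compute
$$
y^j=\tanh\big(\lambda\|r^{j-1}\|\big)\frac{r^{j-1}}{\|r^{j-1}\|},\qquad x^j=8\hat A^\dagger y^j,\qquad r^j=r^{j-1}-Z(t^{N+j})\,x^j,
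$$
where $y^j=0$ if $r^{j-1}=0$.
5. **Output:** $\bar x(\omega)=\frac1N\sum_{j=1}^Nx^j$ and $r(\omega)=r^N$.

Every iterate has norm at most $8/s\le b$. The estimate $\hat A$ only chooses the corrections, while their effect is recorded through fresh samples. This gives an exact identity.

**Lemma 1.** *If $\omega$ consists of independent samples from any prior, then*
$$
c-A\,\mathbb E\bar x(\omega)=\frac1N\,\mathbb E\,r(\omega).
$$

### 3.2. Settling the Terminal Residual

By (1) and Lemma 1, type $a$ is overcharged exactly when $\mathbb E r_a<0$. We would like to pass the balance of account $a$ on to that type, but a fee that depends on her report could destroy truthfulness. We therefore compute the balance for every report she could have made and use the one most favorable to her.

Let $N_a(\omega)$ be the number of profiles in $\omega$ in which bidder $i$ has type $a$.

**Algorithm 2 (The resolving mechanism).**

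1. **Input:** reports $t$, a list $\omega$ of $2N$ samples, and $b\ge1$.
2. Run VCG on $t$. Draw $J$ uniformly from $\{1,\dots,2N\}$.
3. For each bidder $i$ and each $a\in\mathcal T_i$, let $\omega^a$ be $\omega$ with its $J$th profile replaced by $(a,t_{-i})$. Use Algorithm 1 to compute
$$
S_a=\frac{2\,r_a(\omega^a)}{N_a(\omega^a)}.
$$
4. **Output:** the VCG outcome and payments, together with the following fee for bidder $i$:
$$
f=\phi(t_{-i})^\top\bar x(\omega)+\min_{a\in\mathcal T_i}S_a.
$$

**Theorem 1.** *Algorithm 2 is efficient and has cap $1+3b$. Truthful reporting is dominant for every realization of $(\omega,J)$. The mechanism is interim individually rational under every prior.*

The mechanism runs Algorithm 1 only $k+1$ times per bidder. Its number of operations is polynomial in $n$, $N$, the numbers of types and the feature dimensions, apart from the VCG computations.

## 4. Instance-dependent Sample Complexity

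We first bound the loss of Algorithm 2. The second part of the next theorem needs no correlation. It says that attempting to extract the surplus costs almost nothing relative to VCG.

**Theorem 2.** *Algorithm 2 has the following guarantees.*

*(a) If $12/b\le\sigma\le\sigma(P)$, its loss is at most $(8b+432\sigma^{-3})\exp(-N\sigma^2/288)$.*

*(b) Under every prior, the expected fee of a bidder with $k$ types is at least $-9kb^2\exp(-N/(2b^2))$.*

When the cap is very large, the matrix need not be estimated at all. We can make the mean residual equal to $q(AA^\top)c$ for a Chebyshev polynomial $q$, at the price of a large variance.

**Theorem 3.** *Assume (3) and $\epsilon^{-20}\le B\le\infty$. Every environment has a mechanism with cap $B$ that is admissible on $\mathcal P_\sigma$, has loss at most $\epsilon$ there, and uses*
$$
O\left(\frac{\ell}{\sigma}+\frac{\ell^2}{\sigma^2\log B}\right)
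$$
*samples. Truthful reporting is dominant for every realization of the samples.*

For the lower bound we use the following *two-bidder auction*. There is one item, the types are $t_1,t_2\in\{-1,1\}$, and the features are indicators. Bidder 1 values the item at $(5+t_1)/6$, and bidder 2 values it at $(1+t_2)/6$.

**Theorem 4.** *Assume (3) and $1\le B\le\infty$. In the two-bidder auction, suppose that an $m$-sample mechanism with cap $B$ is admissible on $\mathcal P_\sigma$ and has loss at most $\epsilon$ there. Then $B\ge1/(13\sigma)$ and*
$$
m\ge\max\left\{\frac{\ell}{24\sigma},\ \frac{\ell^2}{768\,\sigma^2\log(B/\epsilon)}\right\}.
$$

Payments of order $1/\sigma$ are thus unavoidable. Above that scale, the upper and lower bounds match.

**Theorem 5.** *Assume (3) and $40/\sigma\le B\le\infty$. Then, with absolute constants,*
$$
m^*(\sigma,\epsilon,B)=\Theta\left(\frac{\log(1/\epsilon)}{\sigma}+\frac{\log^2(1/\epsilon)}{\sigma^2\log(B/\epsilon)}\right).
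$$

In particular, resolving is optimal for every cap in this range that is polynomial in $1/\epsilon$. Without a cap, and with $\epsilon=\sigma$, the seller needs only $O(\sigma^{-1}\log(1/\sigma))$ samples. In the two-bidder auction, this is too few even to detect that the types are correlated.

The usual learning approach selects one auction that is good with high probability. It needs exponentially more samples as a function of the accuracy.

**Proposition 1.** *Assume (3). In the two-bidder auction, let a rule use $m$ samples to select a dominant-strategy mechanism that takes no further samples. Suppose that for every $P\in\mathcal P_\sigma$, with probability at least $2/3$, the selected mechanism is interim individually rational under $P$ and has loss at most $\epsilon$. Then $m=\Omega(\sigma^{-2}\epsilon^{-2})$.*

## 5. Exact Surplus Extraction

Letting $\epsilon\to0$ in Theorem 4 shows that no fixed sample size gives zero loss on $\mathcal P_\sigma$ in the two-bidder auction. The obstruction disappears if the seller may decide when to stop sampling.

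**Theorem 6.** *Every environment has a single dominant-strategy mechanism with a random sample size that has the following properties under every prior with $\sigma:=\sigma(P)>0$.*

*(a) Every type has interim utility exactly zero, and $\mathrm{Rev}(P)=W(P)$.*

*(b) The expected number of samples is $O\big(\sigma^{-2}\log(n\log(16/\sigma))\big)$.*

*(c) Each payment is the VCG payment plus a fee with root mean square at most $4/\sigma$.*

This mechanism is not told $\sigma$. If $\sigma(P)=0$, its sampling need not stop.

The obstruction also disappears under *Bayesian* incentive compatibility, which requires truthful reporting to be optimal only in expectation against truthful rivals. Dominant strategies are therefore essential to Theorem 4.

**Proposition 2.** *For every environment and every $\sigma>0$, there is a mechanism with $2\max_i|\mathcal T_i|-1$ samples and no cap that is Bayesian incentive compatible, is interim individually rational and has zero loss under every $P\in\mathcal P_\sigma$.*

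## 6. Concluding Remarks

We have determined how many samples are needed for nearly full surplus extraction in dominant strategies, and how this number depends on the size of the bets. The seller does not have to learn the prior accurately, because only the mean of the side bet has to be accurate. Resolving controls this mean, and its observable residual lets us enforce participation under every prior.

The results rely on finite type sets, risk neutrality and private samples. The lower bound is a worst case over environments, so particular auctions may be easier. We leave open the tight rate for $\epsilon>\sigma$ and the extension to continuous types.

## Appendix A. Standard Inequalities

**Concentration** (Pinelis 1994, Theorem 3.5). If $\xi_1,\dots,\xi_N$ are independent centered vectors in a Hilbert space with norms at most $L$, then $\Pr(\|\sum_j\xi_j\|\ge x)\le2\exp(-x^2/(2NL^2))$.

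The matrix $Z(t)$ has Frobenius norm at most 1. Hence an average $\hat A$ of $N$ independent copies satisfies
$$
\Pr\big(\|\hat A-A\|\ge\gamma\big)\le2e^{-N\gamma^2/8},\qquad \mathbb E\|\hat A-A\|^2\le1/N. \tag{4}
$$

**Polynomial inequalities** (see DeVore and Lorentz 1993, Chapter 4). Let $p$ have degree at most $d$, with $|p|\le L$ on $[-1,1]$. Markov's inequality states that $|p'|\le d^2L$ on $[-1,1]$. Bernstein's growth inequality states that
$$
|p(w)|\le L\,\big|w+\sqrt{w^2-1}\big|^d\qquad\text{for all } w\in\mathbb C, \tag{5}
$$
where the root is chosen so that the modulus is at least 1.

## Appendix B. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put $x^j=0$ in an inactive run. In every run,
$$
r(\omega)=r^0-\sum_{j=1}^NZ(t^{N+j})x^j. \tag{6}
$$
The vector $x^j$ is bounded and independent of $t^{N+j}$, and $\mathbb Er^0=Nc$. Taking expectations gives $\mathbb Er(\omega)=Nc-NA\,\mathbb E\bar x(\omega)$. ∎

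**Proof of Theorem 1.** The outcome is that of VCG, and the fee of bidder $i$ does not use her report. This gives efficiency and truthfulness.

By (6), for any list $\omega$, the coordinate $r_a(\omega)$ is a sum of $N_a(\omega)$ terms, each of absolute value at most $b$. Hence $|S_a|\le2b$ and $|f|\le3b$, which gives the cap. It also follows that $r_a(\omega)=0$ when $N_a(\omega)=0$.

Let $\omega^*$ be $\omega$ with the true profile $t$ placed in position $J$. The pair $(\omega^*,J)$ has the same law as $(\omega,J)$, and $\omega^a=\omega^*$ on the event $t_i=a$. Therefore
$$
\mathbb E\big[\mathbf 1\{t_i=a\}S_a\big]
=\mathbb E\left[\mathbf 1\{t^J_i=a\}\frac{2r_a(\omega)}{N_a(\omega)}\right]
=\frac{\mathbb E\,r_a(\omega)}{N}.
$$
The last step uses $\Pr(t_i^J=a\mid\omega)=N_a(\omega)/(2N)$. Combining this with (1) and Lemma 1 yields
$$
\pi_aU_a=\mathbb E\Big[\mathbf 1\{t_i=a\}\big(S_a-\min_{a'}S_{a'}\big)\Big]\ge0. \tag{7}
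$$
No property of the prior was used. ∎

## Appendix C. Proof of Theorem 2

A list $\omega^a$ contains one profile that need not follow the prior. The next lemma, proved in Section C.1, allows for this.

**Lemma 2.** *Fix the first $N$ profiles of a list. Suppose that the run is active and that $\|\hat A-A\|\le\gamma\le s/2$ for some $\gamma>0$. Let the last $N$ profiles be independent draws from $P$, except that one fixed position may hold an arbitrary fixed profile. Then*
$$
\mathbb E\|r^N\|\le\delta(\gamma):=12\gamma^{-2}e^{-N\gamma^2/16}.
$$

For $0<\gamma\le4$, let $\mathcal E_\gamma$ be the event that $\|\hat A-A\|\le\gamma$ holds for $\omega$ and for all the lists $\omega^a$. We claim that
$$
\Pr(\mathcal E_\gamma^c)\le2e^{-N\gamma^2/32}. \tag{8}
$$
Replacing one profile moves $\hat A$ by at most $2/N$. So if $N\ge4/\gamma$, the claim follows from (4) at level $\gamma/2$. If $N<4/\gamma$, the right side of (8) exceeds 1.

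The variables $t,J,t^1,\dots,t^N$ determine $\mathcal E_\gamma$ and the first half of every list. Conditionally on them, the second half of every list has the form required by Lemma 2.

**Part (a).** Take $\gamma=\sigma/3$. On $\mathcal E_\gamma$, every list has $s\ge2\sigma/3=2\gamma\ge8/b$, so Lemma 2 applies to all of them. By (7), the bidder's expected utility is $\mathbb E[S_{t_i}-\min_aS_a]$. The quantity inside this expectation is at most $4b$, and it is also at most $4\sum_a\|r(\omega^a)\|$. Using (2) and (8), the expected utility is at most
$$
4b\Pr(\mathcal E_\gamma^c)+4k\,\delta(\gamma)\le(8b+432\sigma^{-3})\,e^{-N\sigma^2/288}.
$$
Averaging over the bidders proves (a).

**Part (b).** Take $\gamma=4/b$. Every active run has $s\ge2\gamma$, so on $\mathcal E_\gamma$ Lemma 2 applies to all active runs. Since $\mathbb E\phi(t_{-i})^\top=\mathbf 1^\top A$, Lemma 1 gives
$$
\mathbb Ef=\mathbb E\Big[\tfrac1N\mathbf 1^\top\big(r^0(\omega)-r(\omega)\big)+\min_aS_a\Big].
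$$
The bracket is always at least $-3b$.

Now use the fact that $r^0$ is coordinatewise nonnegative. The first term in the bracket is zero if the run on $\omega$ is inactive, and it is at least $-k\|r(\omega)\|$ otherwise. Similarly, $S_a\ge0$ if the run on $\omega^a$ is inactive, and $S_a\ge-2\|r(\omega^a)\|$ otherwise. Hence
$$
\mathbb Ef\ge-3b\Pr(\mathcal E_\gamma^c)-3k\,\delta(\gamma)\ge-\big(6b+\tfrac94kb^2\big)e^{-N/(2b^2)}.
$$
Since $b\ge1$, this proves (b). ∎

### C.1. Proof of Lemma 2

Let $\Phi(r)=\cosh(\lambda\|r\|)$, and let $y=\tanh(\lambda\|r\|)\,r/\|r\|$. The function $\Phi$ is smooth, with $\nabla\Phi(r)=\lambda\Phi(r)y$. Its Hessian has eigenvalues $\lambda^2\cosh(\lambda\|r\|)$ and $\lambda\sinh(\lambda\|r\|)/\|r\|$, both at most $\lambda^2\Phi(r)$.

If $\lambda\|\xi\|\le1/4$, then $\Phi\le e^{1/4}\Phi(r)\le2\Phi(r)$ on the segment from $r$ to $r-\xi$. Taylor's theorem gives
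$$
\Phi(r-\xi)\le\Phi(r)\big(1-\lambda y^\top\xi+\lambda^2\|\xi\|^2\big). \tag{9}
$$
Also, $\Phi\|y\|^2=(\Phi^2-1)/\Phi$, so
$$
\Phi-1\le\Phi\|y\|^2\le2(\Phi-1). \tag{10}
$$

In round $j$, take $r=r^{j-1}$ and $\xi=8Z(t^{N+j})\hat A^\dagger y$. Since $s\le1$, we have $\lambda\|\xi\|\le s\|y\|/4\le1/4$.

Suppose first that the profile in this round is drawn from $P$. We have $\|A\hat A^\dagger-I\|=\|(A-\hat A)\hat A^\dagger\|\le1/2$. Conditionally on the past, it follows that
$$
\lambda\,y^\top\mathbb E\xi=\frac{s^2}{4}\,y^\top A\hat A^\dagger y\ge\frac{s^2}{8}\|y\|^2.
$$
By (9) and (10),
$$
\mathbb E\big[\Phi(r^j)-1\mid r^{j-1}\big]\le\Phi(r)-1-\frac{s^2}{16}\Phi(r)\|y\|^2\le(1-2\lambda)\big(\Phi(r)-1\big).
$$
In the exceptional round, the same two inequalities give
$$
\Phi(r^j)-1\le\Phi(r)-1+\tfrac5{16}\Phi(r)\|y\|^2\le\tfrac{13}{8}\big(\Phi(r)-1\big).
$$
Since $2\lambda\le1/16$, we have $13/8\le2(1-2\lambda)$.

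Finally, $\|r^0\|\le N$ implies $\Phi(r^0)-1\le e^{\lambda N}/2$. Multiplying over the rounds,
$$
\frac{\lambda^2}{2}\,\mathbb E\|r^N\|^2\le\mathbb E\Phi(r^N)-1\le2e^{-2\lambda N}\cdot\frac{e^{\lambda N}}2=e^{-\lambda N}.
$$
Thus $\mathbb E\|r^N\|\le\sqrt2\,\lambda^{-1}e^{-\lambda N/2}$. The lemma follows from $\lambda\ge\gamma^2/8$. ∎

## Appendix D. Proof of Theorem 3

We use the following bound, proved in Section D.1.

**Lemma 3.** *Let $F$ be a real polynomial of degree at most $d$ in the entries of a matrix, with $|F(M)|\le L$ whenever $\|M\|\le3$. For $N\ge2d$ there is a function $\hat F$ of $N$ matrices, depending only on $F$ and $N$, with the following property. If $Z_1,\dots,Z_N$ are i.i.d. with mean $A$ and $\|Z_j\|\le1$, then*
$$
\mathbb E\hat F=F(A),\qquad \mathbb E\hat F^2\le L^2\exp(60d^2/N).
$$

**The polynomial.** Let $\kappa=\lceil4\ell/\sigma\rceil$ and $d=2\kappa$. By (3), $d\le9\ell/\sigma\le\epsilon^{-2}$. With $T_\kappa$ the Chebyshev polynomial of degree $\kappa$, define
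$$
q(z)=T_\kappa\Big(\frac{9+\sigma^2-2z}{9-\sigma^2}\Big)\Big/\,T_\kappa\Big(\frac{9+\sigma^2}{9-\sigma^2}\Big),\qquad h(z)=\frac{1-q(z)}z.
$$
Since $q(0)=1$, the function $h$ is a polynomial. The denominator in $q$ is at least $\frac12\big(\frac{3+\sigma}{3-\sigma}\big)^\kappa\ge\frac12e^{2\sigma\kappa/3}$. Consequently,
$$
|q|\le1\ \text{ on }[0,9],\qquad |q|\le2\epsilon^{8/3}\ \text{ on }[\sigma^2,9]. \tag{11}
$$
Markov's inequality, applied to $x\mapsto q(x^2)$ on $[-3,3]$, gives $|x\,h(x^2)|\le d^2$ on that interval. By the singular value decomposition, $\|M^\top h(MM^\top)\|\le d^2$ whenever $\|M\|\le3$.

**The mechanism.** Set $N=\lceil2d+120d^2/\log B\rceil$ and draw samples $t^0,t^1,\dots,t^N$. This sample size has the stated order. Given $t_{-i}$ and $t^0$, let
$$
F(M)=\phi(t_{-i})^\top M^\top h(MM^\top)\,\zeta(t^0).
$$
Lemma 3 applies with $L=d^2$. Compute $\hat F$ from $Z(t^1),\dots,Z(t^N)$, clip it to $[-B/2,B/2]$, and subtract $\epsilon/2$. Charge the result as a fee on top of VCG. This fee does not use bidder $i$'s report, and the mechanism has cap $B$.

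**The utilities.** First ignore the clipping and the subtraction. The expected fee given $t$ is then $\phi(t_{-i})^\top A^\top h(AA^\top)c$. By (1), the interim utility of type $a$ would be $(q(AA^\top)c)_a/\pi_a$. For $P\in\mathcal P_\sigma$, the eigenvalues of $AA^\top$ lie in $[\sigma^2,1]$, and $\|c\|\le1$. By (2), (3) and (11), this utility has absolute value at most $2\epsilon^{8/3}/\sigma\le\epsilon/4$.

If $B=\infty$, there is no clipping. Otherwise, we have $(|x|-B/2)^+\le x^2/(2B)$ and $\exp(60d^2/N)\le\sqrt B$. Conditionally on $(t,t^0)$, clipping therefore changes the expected fee by at most
$$
\frac{d^4}{2\sqrt B}\le\frac{\epsilon^{-8}\epsilon^{10}}2\le\frac\epsilon4.
$$
After the subtraction of $\epsilon/2$, every interim utility lies in $[0,\epsilon]$. This proves both admissibility and the loss bound. ∎

### D.1. Proof of Lemma 3

For a base point $A_0$, define the U-statistic
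$$
\hat F=\sum_{j=0}^d\frac{(N-j)!}{N!}\sum_{\substack{S\subseteq\{1,\dots,N\}\\|S|=j}}D^jF(A_0)\big[(Z_l-A_0)_{l\in S}\big],
$$
where $D^jF$ is the $j$th derivative, viewed as a symmetric multilinear form.

This expression does not depend on $A_0$. To see this, differentiate it with respect to $A_0$ in a direction $V$. For $|S|=j<d$, the term $D^{j+1}F(A_0)[V,(Z_l-A_0)_{l\in S}]$ receives the coefficient
$$
\frac{(N-j)!}{N!}-(N-j)\frac{(N-j-1)!}{N!}=0.
$$
For $j=d$ the term itself vanishes.

We may therefore compute $\hat F$ with $A_0=0$ and analyze it with $A_0=A$. Let $\xi_l=Z_l-A$. These matrices are independent and centered, so the terms belonging to distinct sets $S$ are orthogonal. Hence $\mathbb E\hat F=F(A)$ and
$$
\mathbb E\hat F^2=\sum_{j=0}^d\frac{(N-j)!}{j!\,N!}\,\mathbb E\big(D^jF(A)[\xi_1,\dots,\xi_j]\big)^2. \tag{12}
$$

Fix $1\le j\le d$ and complex numbers $w_1,\dots,w_j$ of modulus $1/(2d)$. Write $A+\sum_lw_l\xi_l=X+\mathrm iY$ with $X$ and $Y$ real. Since $\|\xi_l\|\le2$, we have $\|X\|\le2$ and $\|Y\|\le j/d$. If $Y\neq0$, the polynomial $x\mapsto F(X+xY/\|Y\|)$ is bounded by $L$ on $[-1,1]$. By (5),
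$$
|F(X+\mathrm iY)|\le L\Big(\|Y\|+\sqrt{1+\|Y\|^2}\Big)^d\le Le^{d\|Y\|}\le Le^j.
$$
The same bound is immediate if $Y=0$.

The coefficient of $w_1\cdots w_j$ in $F(A+\sum_lw_l\xi_l)$ is $D^jF(A)[\xi_1,\dots,\xi_j]$. By Cauchy's estimate, its absolute value is at most $L(2ed)^j$. Moreover, $(N-j)!/N!\le(2/N)^j$ because $N\ge2d$. Substituting into (12) gives $\mathbb E\hat F^2\le L^2\exp(8e^2d^2/N)$, and $8e^2<60$. ∎

## Appendix E. Proofs of Theorem 4 and Proposition 1

In the two-bidder auction, consider the priors
$$
P_\theta(t_1,t_2)=\frac{1+\theta t_1t_2}{4}.
$$
Their probability matrices have singular values $1/2$ and $|\theta|/2$. Thus $P_\theta\in\mathcal P_\sigma$ whenever $2\sigma\le|\theta|\le1/2$. The next lemma, proved in Section E.1, shows that a good mechanism must encode $1/\theta$ in its payments.

**Lemma 4.** *Let $|\theta|\le1/2$. Consider a dominant-strategy mechanism without samples that is interim individually rational and has loss at most $\epsilon$ under $P_\theta$. Let $p(t_1,t_2)$ be bidder 1's expected payment, and put $\beta=3\big(p(1,1)-p(1,-1)\big)$. Then $|1-\theta\beta|\le600\epsilon$.*

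**Proof of Theorem 4.** Let $\beta(\omega)$ be the quantity in Lemma 4 when the sample list $\omega=(t^1,\dots,t^m)$ is held fixed. Then $|\beta(\omega)|\le6B$. Define
$$
q(\theta)=1-\theta\sum_\omega\beta(\omega)\prod_{j=1}^m\frac{1+\theta t_1^jt_2^j}{4}. \tag{13}
$$
This is a polynomial of degree at most $m+1$, and $q(0)=1$.

Put $\alpha=2\sigma$ and $\eta=600\epsilon$. By (3), $\log(1/\eta)\ge\ell/2$. Lemma 4, applied to the mechanism averaged under $P_\theta$, gives
$$
|q(\theta)|\le\eta\qquad\text{for real }\theta\text{ with }\alpha\le|\theta|\le1/2. \tag{14}
$$
At $\theta=\alpha$ this implies $12\sigma B\ge1-\eta$, and so $B\ge1/(13\sigma)$.

*The bound that holds for every cap.* Write $(q(\theta)+q(-\theta))/2=Q(\theta^2)$. The polynomial $Q$ has degree at most $(m+1)/2$, satisfies $Q(0)=1$, and is bounded by $\eta$ on $[\alpha^2,1/4]$. Mapping this interval to $[-1,1]$ and applying (5),
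$$
1\le\eta\left(\frac{1+2\alpha}{1-2\alpha}\right)^{(m+1)/2}\le\eta\,e^{6\sigma(m+1)}.
$$
The second inequality uses $2\alpha\le1/2$. Hence $m+1\ge\ell/(12\sigma)\ge2$, and therefore
$$
m\ge\frac{\ell}{24\sigma}. \tag{15}
$$

*The bound for a finite cap.* Let $\Lambda=\log(B/\epsilon)\ge\ell$ and $\rho=16\sigma\Lambda/\ell$, so that $\rho>\alpha$. If $\rho>1/2$, then
$$
\frac{\ell^2}{768\sigma^2\Lambda}=\frac{\ell}{48\sigma\rho}<\frac{\ell}{24\sigma},
$$
and (15) finishes the proof.

Assume now that $\rho\le1/2$, and consider complex $\theta=x+\mathrm iy$ in the square $|x|,|y|\le\rho$. There $|\theta|\le1$ and $|1\pm\theta|\le1\pm x+y^2$. By (13),
$$
|q(\theta)|\le1+6B\left(\frac{|1+\theta|+|1-\theta|}{2}\right)^m\le7Be^{m\rho^2}.
$$
Hence $\log(|q|/\eta)\le K:=\Lambda+m\rho^2$ on the square.

Let $\Omega$ be the open square with the two real slits $\alpha\le|x|\le\rho$ removed. Define $g(\theta)=\operatorname{Re}\sqrt{\alpha^2-\theta^2}$, using the principal root. This function is continuous on $\mathbb C$, harmonic on $\Omega$, and satisfies $g(0)=\alpha$. The quantity $\operatorname{Re}\sqrt w=\sqrt{(|w|+\operatorname{Re}w)/2}$ does not decrease when a positive real is added to $w$. Therefore $g(\theta)\ge\operatorname{Re}\sqrt{-\theta^2}=|y|$.

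The function
$$
\psi(\theta)=\log\frac{|q(\theta)|}{\eta}-\frac K{\rho^2}(x^2-y^2)-\frac{2K}\rho\,g(\theta)
$$
is subharmonic on $\Omega$ and upper semicontinuous on its closure. It is nonpositive on each part of the boundary:

- On the slits, $\psi\le0$ by (14).
- On the sides $|x|=\rho$, we have $\psi\le Ky^2/\rho^2-2K|y|/\rho\le0$.
- On the sides $|y|=\rho$, we have $\psi\le K+K-2K=0$.

The maximum principle gives $\psi(0)\le0$. This means that
$$
\frac\ell2\le\log\frac1\eta\le\frac{2\alpha K}{\rho}=\frac{4\sigma\Lambda}\rho+4\sigma m\rho=\frac\ell4+4\sigma m\rho.
$$
Thus $m\ge\ell/(16\sigma\rho)=\ell^2/(256\sigma^2\Lambda)$. ∎

**Proof of Proposition 1.** Let $\theta_0=2\sigma$ and $\theta_1=2\sigma(1+2400\epsilon)\le1/2$. Under (3), $(1+2400\epsilon)(1-600\epsilon)>1+600\epsilon$. So no number $\beta$ satisfies the conclusion of Lemma 4 for both $\theta_0$ and $\theta_1$. The selected mechanism therefore distinguishes the two priors, and the two laws of the sample have total variation distance at least $1/3$. On the other hand,
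$$
\mathrm{KL}(P_{\theta_0}\|P_{\theta_1})\le\chi^2(P_{\theta_0}\|P_{\theta_1})=\frac{(\theta_1-\theta_0)^2}{1-\theta_1^2}=O(\sigma^2\epsilon^2).
$$
Pinsker's inequality gives $m=\Omega(\sigma^{-2}\epsilon^{-2})$. ∎

### E.1. Proof of Lemma 4

The difference $W-\mathrm{Rev}$ is at most $2\epsilon$. It equals the expected welfare lost through misallocation plus the two bidders' expected utilities, and all three terms are nonnegative.

Let $w(t)$ be the probability that bidder 1 receives the item. Every profile has probability at least $1/8$, and withholding the item from bidder 1 loses welfare at least $1/3$. Hence $1-w(t)\le48\epsilon$ for every $t$. Each type of bidder 1 has probability $1/2$, so its interim utility lies in $[0,4\epsilon]$.

The two dominant-strategy constraints of bidder 1 at a fixed $t_2$ give
$$
|p(1,t_2)-p(-1,t_2)|\le|w(1,t_2)-w(-1,t_2)|\le48\epsilon.
$$
In the interim utility of type $t_1$, replace $w(t)$ by 1 and $p(t_1,t_2)$ by $p(1,t_2)$. This changes the utility by at most $96\epsilon$, so
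$$
\left|\frac{5+t_1}6-\sum_{t_2}\frac{1+\theta t_1t_2}2\,p(1,t_2)\right|\le100\epsilon\qquad\text{for } t_1=\pm1.
$$
Subtracting the two cases gives $|1/3-\theta\beta/3|\le200\epsilon$. ∎

## Appendix F. Proof of Theorem 5

The lower bound follows from Theorem 4. If $B\ge\epsilon^{-20}$, then $\log B\ge\frac12\log(B/\epsilon)$, and Theorem 3 gives the upper bound.

Suppose that $40/\sigma\le B<\epsilon^{-20}$. Run Algorithm 2 with $b=12/\sigma$ and $N=\lceil1440\,\ell/\sigma^2\rceil$. By Theorem 1, it is admissible and has cap $1+36/\sigma\le B$. By Theorem 2(a) and (3), its loss on $\mathcal P_\sigma$ is at most $528\sigma^{-3}\epsilon^5\le\epsilon$. Since $\log(B/\epsilon)\le21\ell$, its sample size satisfies
$$
2N=O\left(\frac{\ell^2}{\sigma^2\log(B/\epsilon)}\right). \qquad ∎
$$

## Appendix G. Proof of Theorem 6

**One stage.** Let $\gamma_j=\sqrt{2^{-j}\log(j+1)}$ for $j\ge1$. This sequence is decreasing. Draw fresh samples, and for each bidder let $\hat A_{(j)}$ be the average of $Z$ over the first $2^j$ of them. Stop at the first index $j=\nu$ at which $s(\hat A_{(j)})\ge28\gamma_j$ holds for all bidders. Then draw $2^\nu$ further samples. For each bidder, let $A'$ be the average of $Z$ over these further samples, and let $H=\hat A_{(\nu)}^\dagger$.

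**The length of a stage.** Let $j_0$ be the first $j$ with $\gamma_j\le\sigma/56$ and $2^j\ge64\sigma^{-2}\log n$. For $j\ge j_0$, the event $\nu>j$ requires $\|\hat A_{(j)}-A\|>\sigma/2$ for some bidder. By (4),
$$
\Pr(\nu>j)\le2n\,e^{-2^j\sigma^2/32}\le2e^{-2^j\sigma^2/64}.
$$
Therefore
$$
\mathbb E2^\nu\le2^{j_0}+\sum_{j\ge j_0}2^j\Pr(\nu>j)=O\big(\sigma^{-2}\log(n\log(16/\sigma))\big). \tag{16}
$$

**The accuracy of a stage.** Fix a bidder, and let $G=\sup_j\|\hat A_{(j)}-A\|/\gamma_j$. By (4), $\Pr(G^2>x)\le2\sum_{j\ge1}(j+1)^{-x/8}$. Integrating from $x=16$ gives
$$
\mathbb EG^2\le16+\sum_{j\ge1}\frac{16}{(j+1)^2\log(j+1)}\le31.
$$
Conditionally on the samples drawn up to stopping, $A'$ has mean $A$, and $\mathbb E\|A'-A\|^2\le2^{-\nu}\le\gamma_\nu^2/\log2$. The stopping rule and the Lipschitz property of $s(\cdot)$ imply
$$
\|I-A'H\|=\|(\hat A_{(\nu)}-A')H\|\le\frac{G+\|A'-A\|/\gamma_\nu}{28},\qquad \sigma\|H\|\le1+\frac G{28}.
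$$
Since $\sqrt{31}+1/\sqrt{\log2}<7$, we obtain
$$
\mathbb E\|I-A'H\|^2\le\frac1{16},\qquad \mathbb E\|H\|^2\le\frac4{\sigma^2}. \tag{17}
$$

**The mechanism.** Let $(H_h,A'_h)$, for $h\ge0$, be the outputs of independent stages. Use one additional sample $t^0$ to set $R_0=\zeta(t^0)$, and update the residual by
$$
R_{h+1}=R_h-A'_hH_hR_h.
$$
Draw an independent integer $L\ge0$, common to all bidders, with $\Pr(L\ge h)=2^{-h}$. Run only the stages $0,\dots,L$. On top of VCG, charge the fee $\phi(t_{-i})^\top X$, where
$$
X=\sum_{h=0}^L2^hH_hR_h.
$$
The fee does not use bidder $i$'s report, so truthful reporting is dominant. The expected number of stages is 2, so (16) proves (b).

By (17) and the independence of the stages, $\mathbb E\|R_h\|^2\le16^{-h}$. Minkowski's inequality then gives
$$
\big(\mathbb E\|X\|^2\big)^{1/2}\le\sum_{h\ge0}2^{h/2}\cdot\frac2\sigma\cdot4^{-h}\le\frac4\sigma.
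$$
This proves (c), and it justifies taking expectations term by term. Since $\mathbb E[A'_h\mid H_h,R_h]=A$,
$$
A\,\mathbb EX=\sum_{h\ge0}\mathbb E[A'_hH_hR_h]=\sum_{h\ge0}\big(\mathbb ER_h-\mathbb ER_{h+1}\big)=\mathbb ER_0=c.
$$
By (1), every interim utility is zero. The outcome is efficient, so the revenue is $W(P)$, which proves (a). ∎

## Appendix H. Proof of Proposition 2

For each report $a$ of a fixed bidder, define
$$
x_a(A)=\sigma^{-2k}A^\top\operatorname{adj}(AA^\top)(\mathbf 1-e_a).
$$
Its entries are polynomials of degree at most $2k-1$ in the entries of $A$. In each monomial, replace the factors by the corresponding entries of $Z$ at distinct samples. This gives an unbiased estimate $X_a$ of $x_a(A)$ from $2k-1$ samples.

Choose an efficient outcome for the reports. A bidder who reports $a$ pays her reported value for that outcome, plus $\phi(t_{-i})^\top X_a$. If her true type is $a'$ and her rivals are truthful, the second term has conditional mean
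$$
\frac{(A\,x_a(A))_{a'}}{\pi_{a'}}=\frac{\det(AA^\top)}{\sigma^{2k}\,\pi_{a'}}\,\mathbf 1\{a\ne a'\}.
$$
A truthful bidder therefore has interim utility zero. For $P\in\mathcal P_\sigma$ we have $\det(AA^\top)\ge\sigma^{2k}$, so a false report incurs an expected side payment of at least 1. Her true value exceeds her reported value by at most 1, so no false report is profitable. The outcome is efficient and all interim utilities are zero, so the loss is zero. ∎
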